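# Multi-agent Performative Prediction: From Stability to Chaos and Back, in Any Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piliouras and Yu showed that agents who learn a shared, performative outcome by exponentiated gradient converge when their steps are small. With two features, they also found a carrying capacity for the agents' collective influence, beyond which learning is chaotic. We determine how badly this threshold picture can fail in the same model with more features. The sets of population sizes on which a fixed regression problem can be chaotic, while it converges globally at every other size, are exactly the finite and cofinite sets. With $d$ features, the largest number of transitions is $2^{d\pm O(\log d)}$. Producing every pattern on the first $N$ sizes takes $\Theta(N^{1/3})$ features. The carrying capacity is NP-hard to approximate even within a factor exponential in $d$.

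## 1 Introduction

A prediction is performative when deploying it changes the outcome being predicted [17]. Piliouras and Yu [18] studied several learners who all affect one outcome. Their regression model has a strictly convex potential and a unique stable point, which is also optimal. Even so, learning can become chaotic as the learners' collective influence grows. They prove this for two features, and ask whether such a threshold is generic.

A single threshold would have useful consequences. A market that is stable with a hundred forecasters would be stable with fifty, and its capacity could be located by bisection. This leads to our central question.

> **Question.** As agents join, is there one point at which learning stops converging? If not, which patterns of convergence and chaos can occur, and can they be foreseen from the data of the problem?

### 1.1 Our model

We keep the model of [18]. Agents choose linear predictors in the simplex, suffer mean squared loss, and shift the outcome linearly. They run exponentiated gradient with a common learning rate, as in the chaos theorem of [18]. We fix the regression problem, the rate and the influence of each agent, and vary only the number of agents.

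### 1.2 Our results

We use strong versions of both phases. In a *convergent* phase, every interior orbit tends to the stable point. In a *chaotic* phase, the stable point is linearly unstable, almost every orbit fails to converge, and there is an uncountable interior scrambled set whose orbits keep separating by about $1/2$.

Theorem 4.1 turns any ReLU program into a regression problem whose phase with $n$ agents is the output of the program on input $n$. Together with upper bounds, it gives four results.

1. A set of population sizes can be made chaotic, with all others convergent, if and only if it is finite or cofinite (Theorem 5.1).
2. With $d$ features, the system can be chaotic for even $n$ and convergent for odd $n$, for all $n\le 2^{d-3}+1$. No instance has $(d+1)2^d$ transitions (Theorem 5.2).
3. To realize all patterns on $\{1,\dots,N\}$, $\Theta(N^{1/3})$ features are necessary and sufficient (Theorem 5.3).
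4. It is NP-hard to decide whether any population size is chaotic, or to approximate the carrying capacity within a factor $2^{cd}$, for some constant $c>0$ (Theorem 5.4).

**Related work.** Chaos of multiplicative weights in congestion games was established in [16]. Chotibut et al. [5] proved that routing games on parallel links have a carrying capacity, and that time averages converge there. The settings of [5] and of the chaos theorem in [18] are the closest to ours; Section 5 explains why instability is irreversible in such settings. For repeated retraining, [14] gives a spectral threshold. The hardness results of [1] concern finding a stable point, which in our model is an easy convex problem. Andrade et al. [2] show that the orbits of learning in one game can be arbitrarily complex, whereas we prescribe how the phase depends on the population.

On the static side, the solution of a parametric convex program can change support exponentially often [8, 11], and deciding whether a parametric linear program ever uses a given variable is NP-hard [6]. We borrow the idea of simulating a circuit by a quadratic objective with geometrically decreasing weights from Fearnley et al. [7]; see also [13]. These works concern equilibria. Our task is to make the learning dynamics follow the computation, both from every interior starting point in one phase and through large chaotic bursts in the other.

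## 2 Preliminary

### 2.1 Multi-agent Performative Prediction

Let $\Theta$ be the probability simplex in $\mathbb R^d$, $\mathbb N=\{1,2,\dots\}$ and $[N]=\{1,\dots,N\}$. An *instance* is a symmetric positive definite matrix $A\in\mathbb R^{d\times d}$ and a vector $b\in\mathbb R^d$. Every instance arises in [18], for example from Gaussian features of covariance $A$, true parameter $A^{-1}b$ and independent noise.

A *population* consists of $n$ agents with influences $\lambda_1,\dots,\lambda_n>0$. Its collective influence is $L=\sum_i\lambda_i$, and we write $K=1+L$. At a profile $\vec\theta=(\theta^1,\dots,\theta^n)\in\Theta^n$, agent $i$ sees the gradient
$$g^i(\vec\theta)=2A\Big(\theta^i+\sum_j\lambda_j\theta^j\Big)-2b .$$
By [18, Proposition 3.1], there is a strictly convex quadratic $\Phi$ with $\nabla_{\theta^i}\Phi=\lambda_ig^i$, whose minimizer on $\Theta^n$ is the unique performatively stable point. The first order conditions show that at this point every agent uses
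$$\theta^*=\arg\min_{\theta\in\Theta}\ K\theta^\top A\theta-2b^\top\theta .$$
Let $g^*=2KA\theta^*-2b$, and let $Z$ be the set of coordinates at which $g^*$ is smallest. Then $\operatorname{supp}\theta^*\subseteq Z$, and this property characterizes $\theta^*$.

### 2.2 Learning dynamics

Given a rate $\eta>0$, the agents update by exponentiated gradient [10]:
$$\theta^i_k(t+1)=\frac{\theta^i_k(t)\exp(-\eta g^i_k(\vec\theta(t)))}{\sum_l\theta^i_l(t)\exp(-\eta g^i_l(\vec\theta(t)))}.\tag{1}$$
The *diagonal*, where all agents use the same model $\theta$, is invariant. There the gradient is $g=2KA\theta-2b$, which depends on the population only through $L$.

### 2.3 Dynamical system

**Definition 2.1.** Fix an instance and $\eta$. A value $L>0$ is

- *convergent* if, for every population of collective influence $L$, every interior orbit of (1) tends to the stable point;
- *unstable* if some vector $\xi$ supported on $\operatorname{supp}\theta^*$, with $\sum_k\xi_k=0$, satisfies
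$$\eta K\,\xi^\top A\xi>\sum_{k\in\operatorname{supp}\theta^*}\xi_k^2/\theta^*_k;\tag{2}$$
- *chaotic* if it is unstable and, for every population of collective influence $L$, there are uncountably many interior orbits, any two of which satisfy
$$\liminf_t\|\vec\theta(t)-\vec\theta'(t)\|_\infty=0,\qquad\limsup_t\|\vec\theta(t)-\vec\theta'(t)\|_\infty\ge0.49 .$$

This strengthens Li–Yorke chaos. We require interior orbits because faces of the simplex are invariant, and chaos on a face need not affect any interior orbit.

For the rest of the paper, fix any $\eta>0$ and any influence per agent $\lambda\ge1$. An instance *realizes $S$ on $I\subseteq\mathbb N$* if $L=n\lambda$ is chaotic for $n\in I\cap S$ and convergent for $n\in I\setminus S$.

## 3 Multi-agent Performative Learning: Convergence and Instability

We start with three general facts, proved in Appendix A. The first holds however large the learning rate is.

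**Proposition 3.1 (averages).** Along every interior orbit, the time average of $\vec\theta(t)$ tends to the stable point, and $\theta^i_k(t)\to0$ exponentially fast for all $i$ and all $k\notin Z$.

Consequently, the learning rate has to be small only relative to the features in $Z$.

**Proposition 3.2 (convergence).** If $\eta K(\mathbf e_k-\mathbf e_l)^\top A(\mathbf e_k-\mathbf e_l)<4$ for all $k,l\in Z$, then $L$ is convergent.

**Proposition 3.3 (instability).** If $L$ is unstable, then for every population of collective influence $L$, the derivative of (1) at the stable point has an eigenvalue below $-1$, and Lebesgue-almost every orbit has no limit. In particular, $L$ is not convergent.

## 4 Multi-agent Performative Learning: Programming the Phases

Write $z^+=\max\{z,0\}$. A *program* with $s$ gates is given by integers $c_j,a_j$ for $j\in[s]$ and $W_{jk}$ for $1\le k<j\le s$. On input $n$ it computes
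$$y_j=c_j+a_jn+\sum_{k<j}W_{jk}v_k,\qquad v_j=y_j^+\qquad(j=1,\dots,s),$$
and outputs $v_s=v_s(n)$. Gate $j$ is *on* if $y_j\ge1$ and *off* if $y_j\le0$.

**Theorem 4.1 (Programming).** Suppose a program with $s$ gates has outputs in $\{0,1\}$ on $[N]$, and let $S=\{n\in[N]:v_s(n)=0\}$.

(a) Some instance with $s+2$ features realizes $S$ on $[N]$.

(b) Each of $S$ and $S\cup\{n:n>N\}$ is realized on $\mathbb N$ by an instance with $s+4$ features.

For rational $\eta$ and $\lambda$, the instances are computable in time polynomial in the bit length of the program, $N$, $\eta$ and $\lambda$.

The instance has a *reservoir* feature that holds almost all of the stable weight, one slowly moving feature for each gate, and a *probe* feature of very large variance. The last gate inhibits the probe. When that gate is on, the probe is outside $Z$ and dies out. When it is off, the probe follows a small perturbation of the chaotic interval map of [5, 18].

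### 4.1 From a Program to a Regression Problem

For (b), we first modify the program so that all gates are off when $n>N$. Prepend the gates $v'=(N+1-n)^+$ and $v''=(N-n)^+$. In every other gate, replace the constant $1$ by $v'-v''$ and the input $n$ by $N(v'-v'')-v''$. Outputs on $[N]$ are unchanged. We again write $s$ for the number of gates. Below, $n$ ranges over $[N]$ for (a) and over $\mathbb N$ for (b).

The features are the reservoir $0$, the gates $1,\dots,s$ and the probe $p=s+1$. Let $C\ge1$ bound the absolute values of the coefficients, and put $M=1000+s+2(N+1)(1+C)^s$. By induction, $1+N+\sum_{k\le j}v_k\le(N+1)(1+C)^j$ on $[N]$. So $M$ is at least $1000$, $p$, $2N+1$, every $|W_{jk}|$ and every $v_j+1$. Set
$$\delta=M^{-3s-10},\qquad \tau_j=\delta M^{3j+7}\quad(0\le j\le s),$$
$$m_j=\delta\quad(j\in[s]),\qquad m_p=\delta^{p+3},\qquad \epsilon_j=\delta^{j+2}/m_j\quad(j\in[p]).$$
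For gates, $\delta M^{10}\le\tau_j\le M^{-3}$ and $\epsilon_j\le\delta^2$. For the probe, $\epsilon_p=1/\delta$.

Give the probe the coefficients $W_{ps}=-M$ and $W_{pk}=0$ for $k<s$. Its affine part $\gamma(n)=c_p+a_pn$ is $2N+1-2n$ when we realize $S$, and $n$ when we realize $S\cup\{n:n>N\}$. In both cases $1\le\gamma(n)\le M-2$ on $[N]$. Call $n$ *active* if $v_s(n)=0$ and $\gamma(n)\ge1$. We must show that active sizes are chaotic and the others are convergent.

Define a symmetric $p\times p$ matrix $B$ by
$$B_{jj}=\frac{\delta^{j+2}}{m_j^2},\qquad B_{jk}=-\frac{\delta^{j+2}W_{jk}}{m_jm_k}\quad(k<j).$$
After rescaling to unit diagonal, its off-diagonal entries are $-\delta^{(j-k)/2}W_{jk}$. Their absolute row sums are at most $M^2\sqrt\delta<1$, so $B$ is positive definite.

Let $f=(\epsilon_ja_j)_{j\in[p]}$. For $w=(w_0,w_+)\in\mathbb R\times\mathbb R^p$ with coordinate sum $\sigma$, define the positive definite form
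$$w^\top\hat Aw=(w_+-\sigma B^{-1}f)^\top B(w_+-\sigma B^{-1}f)+\sigma^2 .$$
Let $\hat b_0=0$ and $\hat b_j=\epsilon_j(c_j-a_j/\lambda-\tau_j/2)$, with the last term omitted for $j=p$. Our instance is
$$A=\hat A/(2\eta\lambda),\qquad b=\hat b/(2\eta).$$
It is computable in polynomial time. Since $\hat A$ does not depend on $\lambda$, taking $\lambda$ large makes $\eta\|A\|$ as small as we like, so the agents can be arbitrarily cautious.

**The dynamics on the diagonal.** Put $\kappa=K/\lambda=n+1/\lambda$, $w=\kappa\theta$ and $u_j=w_j/m_j$. Then $\eta g=\hat Aw-\hat b$, and
$$(\hat Aw)_j-(\hat Aw)_0=(Bw_+)_j-\kappa f_j=\epsilon_j\Big(u_j-\sum_{k<j}W_{jk}u_k-\sum_{k>j}\delta^{k-j}W_{kj}u_k-\kappa a_j\Big).$$
Define $F_j$ by $\epsilon_jF_j=\eta(g_0-g_j)$. One step of (1) multiplies $\theta_j/\theta_0$ by $\exp(\epsilon_jF_j)$.

We use the coordinates $x=\theta_p$ and $U_j=u_j/\theta_0$ for $j\in[s]$. In these coordinates,
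$$\theta_0=(1-x)e^{-\nu},\qquad \nu=\log\Big(1+\frac\delta\kappa\sum_jU_j\Big),\qquad U_j(t+1)=U_j(t)e^{\epsilon_jF_j}.$$
Substitution gives
$$F_p=\gamma(n)-Mu_s-u_p,\qquad F_j=y_j-U_j+E_j-\mathbf 1_{j=s}\,\delta Mu_p\quad(j\in[s]),\tag{3}$$
where
$$E_j=-\frac{\tau_j}2+\sum_{k<j}W_{jk}(U_k-v_k)+(1-\theta_0)\Big(U_j-\sum_{k<j}W_{jk}U_k\Big)+\theta_0\sum_{j<k\le s}\delta^{k-j}W_{kj}U_k.\tag{4}$$

The gates have approximately their correct values on the box
$$Q=\{U\ge0:\ |U_j-v_j|\le\tau_j\text{ for all }j\in[s]\}.$$
On $Q$ we have $U_j\le M$, $0\le\nu\le\delta M^2$ and $1-\theta_0\le x+\delta M^2$. The last three terms of (4) are therefore bounded by $M^2\tau_{j-1}=\tau_j/M$, by $(x+\delta M^2)M^3$ and by $\delta M^3$. Hence
$$|E_j+\tau_j/2|\le\tau_j/8+M^3x\qquad\text{for }U\in Q.\tag{5}$$

For active $n$, let $\beta=m_p\gamma(n)/\kappa$. Since $1/M\le\gamma(n)/\kappa\le M$, we have $\delta^{p+4}\le\beta\le\delta^4$.

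**Lemma 4.2 (stable point).** The stable model has coordinates $(U^*,x^*)$ with $U^*\in Q$ and $U^*_j=0$ at off gates. If $n$ is active, then $x^*=\beta$. Otherwise $x^*=0$, and $Z$ consists of the reservoir and the on gates.

*Proof.* Fix $x=x^*$ as in the statement. By (5), $-\tau_j<E_j<0$ on $Q$. So $U\mapsto((y_j+E_j)^+)_j$ maps $Q$ continuously into itself, and it has a fixed point $U^*$ by Brouwer's theorem.

At this point, off gates have $U_j^*=0$ and $F_j<0$. On gates have $F_j=0$; for $j=s$ this uses that $u_p=0$ when gate $s$ is on. For the probe there are three cases.

- If $n$ is active, then $u_s=0$ and $u_p=\gamma(n)$, so $F_p=0$.
- If $n\le N$ is not active, then $u_s\ge(1-\delta M^2)(1-\tau_s)>1-1/M$, so $F_p<0$.
- If $n>N$ is not active, then $F_p=\gamma(n)<0$.

In every case the gradient is smallest on the support, so this point is $\theta^*$. ∎

### 4.2 Converging When the Probe Is Inhibited

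**Lemma 4.3.** If $n$ is not active, then $n\lambda$ is convergent.

*Proof.* We check the condition of Proposition 3.2. If $n>N$, then $Z=\{0\}$ and it holds trivially. Otherwise $\kappa\le M$ and $Z\subseteq\{0,\dots,s\}$. Entries of $B$ between gates are at most $\delta M$ in absolute value. So for $\xi=\mathbf e_k-\mathbf e_l$ with $k,l\in Z$,
$$\eta K\xi^\top A\xi=\tfrac\kappa2\,\xi_+^\top B\xi_+\le2\delta M^2<4.\qquad∎$$

### 4.3 Chaos When the Probe Is Released

Now let $n$ be active. We consider diagonal orbits that start with $U_j(0)=v_j$ at on gates, $U_j(0)=\delta^3$ at off gates, and $0<x_0<1$. These orbits are interior. Define
$$\zeta=\log\frac x{1-x},\qquad\zeta^*=\log\frac\beta{1-\beta},\qquad r=\frac{\gamma(n)}\delta,\qquad\alpha=\frac r\beta,\qquad T=\Big\lceil\frac{0.9}\beta\Big\rceil .$$
Since $\zeta=\log(\theta_p/\theta_0)-\nu$, equation (3) gives
$$\zeta_{t+1}=\zeta_t+r-\alpha x_t+\rho_t,\qquad\rho_t=\nu_t-\nu_{t+1}-Mu_s(t)/\delta.\tag{6}$$

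When the probe carries a large weight, the error bound (5) far exceeds the tolerance $\tau_j$. The next lemma shows that the computation survives if this happens rarely. Call a sequence of values $x_t$ *sparse* if any $\ell$ consecutive terms sum to at most $1+\delta\ell$.

**Lemma 4.4 (trapping).** If $x_0,\dots,x_{t-1}$ is sparse, then $U(t)\in Q$, and $U_j(t)\le2\delta^3e^{-\epsilon_j\tau_jt/4}$ at off gates. If $x_0,\dots,x_t$ is sparse, then $|\rho_t|\le1$.

Consider three ranges for the probe:
$$J=\{|\zeta-\zeta^*|\le1\},\qquad H=\{\tfrac12\le x\le0.99\},\qquad\Lambda=\{\zeta\le\zeta^*-1\}.$$
A *rest* is the one-letter word $J$. A *burst* is the word $JH\Lambda^{T-1}$, of length $T+1$. An *itinerary* is an infinite concatenation of rests and bursts. An orbit *follows* it if, at every time $t$, the probe lies in the range named by letter $t$.

On $J\cup\Lambda$ we have $x\le3\beta$. Occurrences of $H$ are more than $T$ steps apart, and $3\beta+1/T\le\delta$. So a sequence that follows an initial segment of an itinerary is sparse.

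**Lemma 4.5 (horseshoe).** Every itinerary is followed by one of our orbits.

**Lemma 4.6 (rigidity).** Suppose that a diagonal orbit, defined for all $t\in\mathbb Z$, always has $U(t)\in Q$, $\zeta_t\in J$ and $U_j(t)=0$ at off gates. Then it is constant and equal to $\theta^*$.

The three lemmas are proved in Appendix B.

*Proof of Theorem 4.1.* By Lemma 4.3, only active $n$ remain. For $\xi=\mathbf e_p-\mathbf e_0$,
$$\eta K\xi^\top A\xi=\frac\kappa2B_{pp}=\frac r{2\beta}>\frac2\beta\ge\frac1{\theta_p^*}+\frac1{\theta^*_0},$$
so $n\lambda$ is unstable.

For $\omega\in\{0,1\}^{\mathbb N}$, form an itinerary in stages $h=1,2,\dots$. Stage $h$ begins with a burst if $\omega_h=1$, and with $T+1$ rests otherwise. It ends with $2h$ more rests. Use Lemma 4.5 to choose an orbit for each $\omega$. There are uncountably many sequences $\omega$ that pairwise differ infinitely often. For any two of them, infinitely often one orbit has $x\ge1/2$ while the other has $x\le3\beta$. This gives the upper limit in Definition 2.1.

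Let $t_h$ be the midpoint of the last $2h$ rests of stage $h$. It does not depend on $\omega$. By compactness of $Q\times J$ and a diagonal argument, every limit point of $\theta(t_h)$ lies on a two-sided orbit contained in $Q\times J$. The off gates vanish on that orbit by Lemma 4.4. Lemma 4.6 now gives $\theta(t_h)\to\theta^*$ for every $\omega$, so the lower limit is zero. ∎

## 5 Phase Diagrams

We now describe what Theorem 4.1 can produce, together with the corresponding limits. The proofs are in Appendix C.

**Theorem 5.1 (Patterns).** A set $S\subseteq\mathbb N$ is realized on $\mathbb N$ by some instance if and only if it is finite or cofinite.

An instance has $m$ *transitions* if there are values $L_0<\dots<L_m$ that are alternately convergent and chaotic, starting with either phase.

**Theorem 5.2 (Transitions).** For $d\ge4$, some instance with $d$ features realizes the even numbers on $[2^{d-3}+1]$, and so has $2^{d-3}$ transitions. Every instance with $d$ features has fewer than $(d+1)2^d$ transitions.

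**Theorem 5.3 (Features).** Let $d(N)$ be the least $d$ such that every subset of $[N]$ is realized on $[N]$ with at most $d$ features. Then $d(N)=\Theta(N^{1/3})$.

The *carrying capacity* is the least $n^*$ such that $n\lambda$ is chaotic for all $n\ge n^*$.

**Theorem 5.4 (Hardness).** Fix rational $\eta>0$ and $\lambda\ge1$. For an absolute constant $c>0$, the following problems about a rational instance are NP-hard:

1. deciding whether some population size is chaotic;
2. approximating the smallest chaotic size within a factor $2^{cd}$;
3. approximating the carrying capacity within a factor $2^{cd}$.

This holds even under the promise that every size is convergent or chaotic, and that the quantity sought is finite.

The failure of a single threshold is robust. The model $\theta^*$ is continuous in $(A,b)$. Under a small perturbation its support cannot shrink and $Z$ cannot grow. So (2) and the condition of Proposition 3.2 are open conditions, and our pattern of convergence and instability on $[N]$ persists on an open set of instances.

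We can also see why earlier examples show one threshold. With $w=K\theta^*$, condition (2) reads $\eta\xi^\top A\xi>\sum_k\xi_k^2/w_k$. If every $w_k$ is nondecreasing in $K$, instability is permanent once it starts. This is the case for diagonal $A$, which corresponds to parallel links: there $w_k=(\mu+b_k)^+/A_{kk}$ with a multiplier $\mu$ that increases with $K$. It is also the case for diagonally dominant $A$ with $d=2$, where each $w_k$ is a nondecreasing affine function of $K$ clipped to $[0,K]$.

## 6 Conclusion

A strictly convex potential and a unique optimal stable point place no restriction on which of the first $N$ population sizes are chaotic. Adding one agent can restore global convergence, and removing one can destroy it.

Our results have limits. The covariance matrices we construct are badly conditioned, and we do not know how many transitions well-conditioned instances allow. As in [18], the scrambled sets lie on the diagonal; for almost every orbit we prove only non-convergence. Finally, the impossibility halves of Theorems 5.1–5.3 use the linear instability in Definition 2.1. They do not count chaos that coexists with a locally attracting stable point.

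## Appendix A. Proofs and Details for Section 3

*Proof of Proposition 3.1.* We view averaging as a conditional gradient method, as [3] does for herding. Let $\bar\theta(t)=\frac1t\sum_{t'<t}\vec\theta(t')$. Since $g^i$ is affine,
$$\theta^i_k(t)\propto\theta^i_k(0)\exp(-\eta t\,\Delta^i_k(t)),\qquad\Delta^i_k(t)=g^i_k(\bar\theta(t))-\min_lg^i_l(\bar\theta(t)).$$
Thus
$$\theta^i_k(t)\le\frac{\exp(-\eta t\,\Delta^i_k(t))}{\min_l\theta^i_l(0)},\tag{7}$$
and $\sum_k\theta^i_k(t)\Delta^i_k(t)=O(1/t)$. In other words, $\vec\theta(t)$ minimizes the linear function $\langle\nabla\Phi(\bar\theta(t)),\cdot\rangle$ on $\Theta^n$ up to an error $O(1/t)$.

Put $h_t=\Phi(\bar\theta(t))-\min_{\Theta^n}\Phi$. Convexity gives
$$\langle\nabla\Phi(\bar\theta(t)),\vec\theta(t)-\bar\theta(t)\rangle\le-h_t+O(1/t).$$
Since $\bar\theta(t+1)-\bar\theta(t)=(\vec\theta(t)-\bar\theta(t))/(t+1)$ and $\Phi$ is quadratic, we obtain $(t+1)h_{t+1}\le th_t+O(1/t)$. Hence $h_t=O(\log t/t)$, and $\bar\theta(t)$ tends to the stable point. For $k\notin Z$, $\Delta_k^i(t)$ then has a positive limit, and (7) gives exponential decay. ∎

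*Proof of Proposition 3.2.* We apply the relative entropy argument of [10] on the face $Z$. Let $\pi^i(t)$ be $\theta^i(t)$ conditioned on $Z$, and put $z^i=\pi^i-\theta^*$. Define
$$\langle z,z'\rangle=\sum_i\lambda_i(z^i)^\top Az'^i,\qquad(Pz)^i=z^i+\sum_j\lambda_jz^j.$$
The operator $P$ is self-adjoint for this inner product, with spectrum in $\{1,K\}$.

The vector $g^*$ is constant on $Z$. So by Proposition 3.1, $\pi^i$ is updated by exponential weights with loss vector $h^i=2\eta A(Pz)^i$, up to an exponentially small error. Let $R^2$ be the maximum of $(\mathbf e_k-\mathbf e_l)^\top A(\mathbf e_k-\mathbf e_l)$ over $k,l\in Z$. By Cauchy–Schwarz, the range of $h^i$ on $Z$ is at most $2\eta R\|(Pz)^i\|_A$. Hoeffding's lemma gives
$$\theta^*\cdot h^i+\log\sum_k\pi^i_ke^{-h^i_k}\le-z^i\cdot h^i+\tfrac12\eta^2R^2\|(Pz)^i\|_A^2 .$$
The left side is the change in $\mathrm{KL}(\theta^*\|\pi^i)$, up to an exponentially small error. So $V_t=\sum_i\lambda_i\mathrm{KL}(\theta^*\|\pi^i(t))\ge0$ satisfies
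$$V_{t+1}-V_t\le-2\eta\Big(1-\frac{\eta KR^2}4\Big)\langle z,Pz\rangle+\text{a summable error}.$$
Therefore $\sum_t\langle z(t),Pz(t)\rangle<\infty$, and $z(t)\to0$. Together with Proposition 3.1, this gives $\theta^i(t)\to\theta^*$. ∎

*Proof of Proposition 3.3.* On diagonal vectors tangent to the face of $\theta^*$, the derivative of (1) is $I-2\eta K\Sigma A$, where $\Sigma=\operatorname{diag}(\theta^*)-\theta^*\theta^{*\top}$. For the inner product $\sum_k\xi_k\xi'_k/\theta^*_k$, the operator $\Sigma A$ is self-adjoint with quadratic form $\xi^\top A\xi$. So (2) gives an eigenvalue below $-1$.

The rest is a standard argument, as in [12]. Split the full tangent space as $V^u\oplus V^c$, according to whether eigenvalues have modulus above $1$ or not. Choose $\varepsilon>0$ and norms in which the derivative expands $V^u$ by at least $1+3\varepsilon$ and $V^c$ by at most $1+\varepsilon$. On a small closed ball, the nonlinear part of the update is $\varepsilon/2$-Lipschitz for the maximum of these norms.

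If the difference of two orbits in the ball has a larger $V^u$ component than $V^c$ component, this persists and the difference grows exponentially. Hence the closed set of points that never leave the ball meets each translate of $V^u$ at most once. It is null by Fubini's theorem.

In log-odds coordinates the update is analytic, and its derivative tends to the identity near a vertex. Its Jacobian determinant therefore vanishes only on a null set, so preimages of null sets are null. Thus almost no orbit tends to the stable point. By Proposition 3.1, an interior orbit has no other possible limit. ∎

## Appendix B. Proofs and Details for Theorem 4.1

*Proof of Lemma 4.4.* We use induction on $t$, so (5) holds at all earlier times. Recall that $\delta M^3\le\tau_j/8$.

At an off gate, (3) and (5) give $F_j\le-3\tau_j/8+M^3x$. By sparsity, the sum of $F_j$ over the first $t$ steps is at most $M^3-\tau_jt/4$. Since $\epsilon_jM^3\le\log2$, the stated bound follows, and it is below $\tau_j$.

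An on gate has $j\ne s$, because $n$ is active. So
$$|F_j-(v_j-U_j)|\le5\tau_j/8+M^3x,\qquad|F_j|\le2M^3.$$
Suppose $U_j(t)>v_j+\tau_j$, and let $t_0<t$ be the last time with $U_j\le v_j+3\tau_j/4$. At times strictly between $t_0$ and $t$ we have $F_j\le-\tau_j/8+M^3x$, and these terms sum to at most $M^3$. Hence
$$\log U_j(t)-\log U_j(t_0)\le3\epsilon_jM^3<\frac{\tau_j}{4M}\le\log\frac{v_j+\tau_j}{v_j+3\tau_j/4},$$
a contradiction. An exit below $v_j-\tau_j$ is excluded in the same way, using the last time with $U_j\ge v_j-3\tau_j/4$.

Finally, if $x_0,\dots,x_t$ is sparse, then $U(t),U(t+1)\in Q$ and $u_s(t)\le2\delta^3$. So $|\rho_t|\le\delta M^2+2M\delta^2\le1$. ∎

*Proof of Lemma 4.5.* This is a covering argument in the style of [9]. We first record that
$$|\zeta^*|\le(p+4)\log(1/\delta)\le8M^3\le r/100,\qquad0.9\alpha\le Tr\le T(r+1)\le0.91\alpha .$$
On $\Lambda$ we have $x\le0.38\beta$, and at $\zeta=\zeta^*+1$ we have $x\ge2\beta$. So whenever $x_0,\dots,x_t$ is sparse, (6) gives
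$$\zeta_t\in\Lambda\ \Rightarrow\ \zeta_{t+1}\ge\zeta_t+0.6r,\qquad\zeta_t=\zeta^*+1\ \Rightarrow\ \zeta_{t+1}<\zeta^*-1.\tag{8}$$

Regard each $\zeta_t$ as a continuous function of $\zeta_0$. Say that a compact interval of initial values *sweeps* $J$ or $H$ at time $t$ if $\zeta_t$ maps it onto that range, with endpoints going to endpoints. Any compact interval whose image contains the range has a subinterval that sweeps it.

Suppose $I$ sweeps $J$ at time $t$, and all its orbits follow a given concatenation of rests and bursts before time $t$. This holds for $t=0$ and $I=J$. We show that the concatenation can be extended by either word.

By (8), $\zeta_{t+1}$ takes on $I$ a value below $\zeta^*-1$ and a value above $5>\log99$. Its image therefore contains both $J$ and $H$. A subinterval that sweeps $J$ at time $t+1$ extends the concatenation by a rest.

For a burst, take a subinterval $I'$ that sweeps $H$ at time $t'=t+1$. Let $I''\subseteq I'$ be the closed set on which
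$$\zeta_{t'+i}\le\zeta^*-1\quad(1\le i<T),\qquad\zeta_{t'+T}\le\zeta^*+1.\tag{9}$$
Orbits from $I''$ are sparse through time $t'+T-1$. We examine the two endpoints of $I'$.

- Where $x_{t'}=0.99$, induction on $i\le T$ gives $\zeta_{t'+i}\le5-0.99\alpha+i(r+1)<\zeta^*-1$. So all inequalities in (9) hold strictly.
- Where $x_{t'}=1/2$, they cannot all hold. Otherwise (6) and (8) would give $\zeta_{t'+T}\ge-\alpha/2+0.6rT>0$.

Take the connected component of $I''$ that contains the first endpoint. At its other end, some inequality in (9) is an equality. It is not one with $i<T$, since then (8) would give $\zeta_{t'+i+1}>\zeta^*+1$. Hence $\zeta_{t'+T}=\zeta^*+1$ there. A subinterval of this component thus sweeps $J$ at time $t'+T$, which extends the concatenation by a burst.

An itinerary therefore gives a nested sequence of nonempty compact intervals. The orbit of any point in their intersection follows it. ∎

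*Proof of Lemma 4.6.* Let
$$D=\sup_{t,j}\frac{|U_j(t)-U^*_j|}{\tau_j},\qquad D'=\sup_t|\zeta_t-\zeta^*|.$$
Both are finite. Since $\sum_j\tau_j\le1$, we have $|\nu_t-\nu^*|\le\delta D$. On $J$ we have $dx/d\zeta\ge\beta/4$. As $u_s=0$, equation (6) gives
$$\tfrac r4|\zeta_t-\zeta^*|\le\alpha|x_t-\beta|\le2D'+2\delta D.$$
Hence $D'\le\delta D$, and $|\theta_0(t)-\theta_0^*|\le2\delta D$. Subtracting (4) at the stable point, and using $1-\theta_0^*\le2\delta M^2$, we get
$$|E_j(t)-E_j^*|\le D\tau_j/M+5\delta M^3D\le D\tau_j/2 .$$

Fix an on gate, and put $q_t=y_j+E_j(t)\in(0,M]$. Then
$$|q_t-U_j^*|\le D\tau_j/2,\qquad U_j(t+1)=U_j(t)\exp\big(\epsilon_j(q_t-U_j(t))\big).$$
Because $\epsilon_jM<1$, this update is increasing on $[0,M]$, and it fixes $q_t$. So $U_j(t+1)$ lies between $U_j(t)$ and $q_t$.

Suppose $U_j(t)\ge U_j^*+D\tau_j/2+c$ for some $t$ and some $c>0$. Then $U_j(t-1)\ge U_j(t)$, and the update gives $U_j(t-1)\ge e^{\epsilon_jc}U_j(t)$. Repeating this makes $U_j$ unbounded in the past, which is impossible. Similarly, $U_j(t)\le U_j^*-D\tau_j/2-c$ would make $U_j$ tend to zero in the past, contrary to $U_j\ge1-\tau_j$.

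Off gates contribute nothing to $D$. Thus $D\le D/2$, and $D=D'=0$. ∎

## Appendix C. Proofs and Details for Section 5

### C.1 Programs

Integer affine combinations of the input and earlier gates cost no gates. One final gate copies a combination with values in $\{0,1\}$ to the output. For integers $z$ and $c$, the indicator
$$[z\ge c]=(z-c+1)^+-(z-c)^+$$
costs two gates, and $[z=c]$ is a difference of two such indicators. The binary digits of an integer $0\le z<2^q$ cost $2q$ gates: from the top down, digit $l$ is $z_l=[z-\sum_{l'>l}2^{l'}z_{l'}\ge2^l]$.

*Parity.* We fold the input repeatedly, as in [19]. Let $q=d-3$ and $z_0=n-1\in[0,2^q]$. For $j=1,\dots,q$, put
$$z_j=|z_{j-1}-2^{q-j}|=2(z_{j-1}-2^{q-j})^+-(z_{j-1}-2^{q-j}).$$
Then $0\le z_j\le2^{q-j}$. Only the last fold changes parity, so $z_q=n\bmod2$. The program has $q+1$ gates, and Theorem 4.1(a) proves the first part of Theorem 5.2.

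*Arbitrary sets.* We use the bit extraction technique of [4]. Let $S\subseteq[N]$ and $q=\lceil N^{1/3}\rceil$, and write $n-1=iq^2+jq+l$ with $0\le i,j,l<q$. We have $i=\sum_{t=1}^{q-1}[n-1\ge tq^2]$, and $j$ is obtained in the same way from $n-1-iq^2$. So $i,j,l$ and all indicators $[i=t]$, $[j=t]$, $[l=t]$ cost $O(q)$ gates.

Let $\Gamma_{ij}<2^q$ be the integer whose digit $l$ is $1$ exactly when $1+iq^2+jq+l\notin S$. With $q$ gates we compute
$$z=\sum_t\Big(\sum_{t'}\Gamma_{tt'}[j=t']-2^q(1-[i=t])\Big)^+=\Gamma_{ij}.$$
We extract its digits $z_t$ and output $\sum_t(z_t+[l=t]-1)^+=z_l$. This takes $O(q)$ gates in total. Theorem 4.1 gives the upper bound in Theorem 5.3 and the sufficiency in Theorem 5.1.

*Proof of Theorem 5.4.* Let $\varphi$ be a 3-CNF formula with $\ell$ literal occurrences, and let $N=2^{2\ell}$. Call $n\in[N]$ *good* if the low-order digits of $n-1$ form a satisfying assignment. Negation is affine, and the conjunction of bits $z,z'$ is $(z+z'-1)^+$. So goodness is computed with $O(\ell)$ gates. By Theorem 4.1(b), each of
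$$S_1=\{\text{good }n\le2^\ell\},\qquad S_2=S_1\cup\{n:n>N\},\qquad S_3=\mathbb N\setminus\{\text{good }n>2^\ell\}$$
is realized on $\mathbb N$ by an instance with $d=O(\ell)$ features, computable in polynomial time.

If $\varphi$ is satisfiable, then $S_1\neq\emptyset$, $\min S_2\le2^\ell$, and the third instance has carrying capacity above $2^\ell$. Otherwise $S_1=\emptyset$, $\min S_2>2^{2\ell}$, and that capacity is $1$. Both gaps exceed $2^\ell=2^{\Omega(d)}$. ∎

### C.2 Limits on All Instances

By Proposition 3.3, it suffices to restrict the set of unstable values of $L$. Put $w=K\theta^*$. The support of $w$ is $G$ exactly when, for some $\mu$,
$$\begin{gathered}(Aw-b)_k=\mu,\quad w_k>0\quad(k\in G),\\(Aw-b)_k\ge\mu,\quad w_k=0\quad(k\notin G),\qquad\textstyle\sum_kw_k=K.\end{gathered}\tag{10}$$
These conditions are linear in $(w,\mu,K)$, so they are solvable for an interval of values of $K$. Since $A$ is positive definite, the equalities determine $(w,\mu)$ as an affine function of $K$.

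Fix a basis of the zero-sum vectors supported on $G$. Let $X_G$ be the matrix of the form $\sum_{k\in G}\xi_k^2/w_k-\eta\xi^\top A\xi$ in this basis. Instability means that $X_G$ is not positive semidefinite. Each $1/w_k$ multiplies a matrix of rank at most one. Therefore every minor of $X_G$ has degree at most one in each $1/w_k$.

*Completing Theorems 5.1 and 5.2.* Consider the interval of $K$ on which the support is $G$. If $X_G$ is empty or identically zero, no value there is unstable. Otherwise, take a minor of largest size that is not identically zero on the interval. After multiplication by $\prod_{k\in G}w_k$, it is a polynomial in $K$ of degree at most $|G|$. Between its zeros, $X_G$ has constant rank, and hence constant signature.

The interval thus splits into at most $2|G|+1$ points and subintervals, on each of which instability holds everywhere or nowhere. Summing over nonempty $G$ gives fewer than $(d+1)2^d$ pieces. This bounds the number of transitions. One piece contains all large $L$, so a set realized on $\mathbb N$ is finite or cofinite. ∎

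*Completing Theorem 5.3.* Fix $d$, and regard the entries of $(A,b)$ as at most $2d^2$ variables. For $n\in[N]$ and a support $G$, solve the equalities in (10) by Cramer's rule. The determinant and the numerators have degree at most $d$.

The inequalities in (10) are then decided by the signs of $d+1$ polynomials of degree at most $d+1$. Positive semidefiniteness of $X_G$ is decided by its at most $2^d$ principal minors. Multiplying these by the numerators of all $w_k$, $k\in G$, gives polynomials of degree at most $d^2+d$. So the set of unstable sizes in $[N]$ is determined by the signs of at most $2N4^d$ polynomials of degree at most $2d^2$.

For $m\ge v\ge2$, any $m$ real polynomials of degree at most $D$ in $v$ variables have at most $(50Dm/v)^v$ sign patterns [15, Theorem 6.2.1]. If all subsets of $[N]$ are realized with at most $d$ features, then
$$2^N\le d\,\big(100N4^d\big)^{2d^2}.$$
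Hence $N=O(d^3+d^2\log N)$, which gives $d=\Omega(N^{1/3})$. ∎
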